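\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\Pt}{\widetilde{\Pr}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\BI}{\mathcal{B}_I}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amax}{\bar{a}_{\max}}

\title{A Short Proof of the Generalization Bounds for\\
Misspecified Method-of-Moments Latent Variable Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracies of noisy labeling sources can be learned without labels, but
dependencies among the sources distort the estimates. Chen, Cohen-Wang,
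Mussmann, Sala and R\'e decomposed the resulting generalization error and
showed that, with $m$ sources and $d$ unmodeled dependencies, learning from
unlabeled data costs an extra bias of $\mathcal{O}(d/m)$. We give a short,
self-contained proof. The decomposition is the expectation of one pointwise
identity. The bound follows from one deterministic inequality, which controls
the error in the accuracies by the distance from the empirical agreement
matrix to a rank-one matrix. This inequality handles bias and variance
together, so no Taylor expansion or remainder estimate is needed. It also
shows that the extra bias is at most quadratic in the strength of the
dependencies. We recover the original explicit constants, subject to two
corrections of the statement that we show to be necessary.
\end{abstract}

\section{Introduction}

A user with several noisy labeling sources can estimate their accuracies in
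two ways: by checking them against true labels, or by measuring how often they
agree with each other. The second way needs no labels, but it presumes that
the sources err independently. How much is lost when they do not?

\citet{chen2021} answer this question for the triplet method of moments. Their
main result is a four-term decomposition of the generalization error (their
Theorem~1), together with bounds on it for labeled and unlabeled data (their
Theorems~2 and~3). Only the unlabeled bound contains an estimation bias that
persists as the sample grows.

Nearly all of the work lies in that bound, whose proof rests on six lemmas. It
expands the loss to second order around the averaged limit of the estimator
and controls the remainder by a third-moment estimate. It then bounds the
sampling error around the limit and, by a separate case analysis of signs and
edge positions, the distance from the limit to the truth. Finally it bounds
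the cross terms between these two errors.

We compare the estimator directly with the true accuracies $a_i$. The triplet
formula is linear after taking logarithms, and it returns exactly $a_i$ when
its inputs are the products $a_ua_v$. Write $\hM_{uv}$ for the empirical
agreement rates and $b$ for the smallest true agreement rate. A Lipschitz
bound and a double count then show that, outside an exponentially rare event,
the estimates $\ta_i$ satisfy
\begin{equation}\label{eq:key}
\sum_{i=1}^m \E_\tau(\ta_i-a_i)^2
\le \frac{9}{2b^4(m-1)}\sum_{u<v}\bigl(\hM_{uv}-a_ua_v\bigr)^2,
\end{equation}
where $\tau$ is the choice of triplets. Each $\hM_{uv}$ is a sample mean, so
the expectation of the right side can be written down exactly. The $d$
dependent pairs contribute $\mathcal{O}(d/m)$, and the noise from $n$ samples
contributes $\mathcal{O}(m/n)$. A pointwise quadratic bound on the binary KL
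divergence finishes the proof.

\section{Related Work}

\paragraph{Generalization of Label Models}
The closest work is \citet{chen2021}, to whom the setting and
Theorems~\ref{thm:dec}--\ref{thm:unl} are due. We know of no other proof of
their bound under misspecification. \citet{chen2022} treat a related model
with conditionally independent sources, again by Taylor expansion. Our proof
of Theorem~\ref{thm:dec} uses the original cancellation, written as a single
identity. The new part is the route to the bounds.

\paragraph{Method-of-Moments Estimators}
Estimators based on three sources appear in \citet{joglekar2013},
\citet{bonald2017} and \citet{fu2020}. Bonald and Combes analyze theirs, for
independent workers, by a deterministic perturbation bound followed by
concentration, and our argument has the same shape. Fu et al.\ observe that
the products $\lambda_iY$ are independent of $Y$. The rank-one structure of
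the off-diagonal covariances, and its linearization by logarithms, are in
\citet{parisi2014}. We keep the rank-one matrix as the point of comparison
even when the true agreement matrix differs from it.

\paragraph{Misspecification in Graphical Models}
\citet{jaffe2016} detect dependent classifiers without labels, and
\citet{cachay2021} bound the change in the label posterior caused by a wrong
dependency structure. \citet{bala2026} and \citet{zhao2026} study aggregation
of dependent judges through Ising models and latent confounders, respectively.
We use none of these results.

\section{Background and Problem Setting}\label{sec:bg}

We recall the model and its two stages, learning and inference.
Section~\ref{sec:fix} explains where our conventions depart from those of
\citet{chen2021}.

\paragraph{Setup}
There is a label $Y\in\{\pm1\}$ and a vector $\bl\in\{\pm1\}^m$ of $m\ge3$
source votes. The dataset $\mathcal{N}$ consists of $n\ge2$ independent draws
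of $(Y,\bl)$, with $Y$ hidden in the unlabeled case. For $i\ne j$ put
\[
a_i=\E[\lambda_iY],\qquad M_{ij}=\E[\lambda_i\lambda_j],\qquad
\eps_{ij}=M_{ij}-a_ia_j,
\]
and let $\hM_{ij}$ be the sample mean of $\lambda_i\lambda_j$. Write
$a_{\min}=\min_i a_i$, $b=\min_{i\ne j}M_{ij}$ and
$\eps=\max_{i\ne j}\eps_{ij}$.

\paragraph{Theoretical model}
Let $E_\lambda$ be a set of $d$ disjoint pairs of sources, called edges. The
data follow the Ising model
\begin{equation}\label{eq:ising}
\Pr(Y,\bl)\propto\exp\Bigl(\theta_YY+\sum_i\theta_i\lambda_iY
+\sum_{\{i,j\}\in E_\lambda}\theta_{ij}\lambda_i\lambda_j\Bigr),
\end{equation}
with all $\theta_i,\theta_{ij}>0$, as in Assumption~1 of \citet{chen2021}. The
parameter $\theta_Y$ is arbitrary.

\paragraph{Inference}
Given estimates $\ta_i$ and the known class balance, the prediction is
\begin{equation}\label{eq:inf}
\Pt(Y\mid\bl)=\frac{\Pr(Y)\prod_i\Pt(\lambda_i\mid Y)}{Q(\bl)},
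\qquad \Pt(\lambda_i\mid Y)=\frac{1+\ta_i\lambda_iY}{2}.
\end{equation}
\citet{chen2021} take $Q$ to be the empirical distribution of $\bl$. We allow
any distribution on $\{\pm1\}^m$, possibly depending on the data and the
estimates. This includes the choice that normalizes \eqref{eq:inf}.

\paragraph{Learning parameters with method-of-moments}
With labels, $\ta_i$ is the sample mean of $\lambda_iY$, truncated to
$[-1+1/n,\,1-1/n]$. Without labels, define for distinct $i,j,k$ the triplet
estimate and its large-sample limit,
\[
\ta_i^{(j,k)}=\min\Biggl\{\sqrt{\biggl|\frac{\hM_{ij}\hM_{ik}}{\hM_{jk}}\biggr|},\;
1-\frac1n\Biggr\},
\qquad
t_i^{(j,k)}=\sqrt{\frac{M_{ij}M_{ik}}{M_{jk}}},
\]
with $\ta_i^{(j,k)}=1-1/n$ if $\hM_{jk}=0$. Let $\bar a_i$ be the average of
$t_i^{(j,k)}$ over the $\binom{m-1}{2}$ pairs $\{j,k\}$, and let
$\amax=\max_i\bar a_i$. We treat both of the uncorrected rules described by
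\citet{chen2021}. For each, $A$ denotes the largest limit that an estimate can
have.
\begin{itemize}
\item \emph{Mean rule:} $\ta_i$ is the average of $\ta_i^{(j,k)}$ over all
pairs. Here $A=\amax$.
\item \emph{Random rule:} $\ta_i=\ta_i^{(j,k)}$ for a uniformly random pair,
chosen independently of the data. Here $A=\max_{i,j,k}t_i^{(j,k)}$.
\end{itemize}
We write $\tau$ for the random choices, if any. By Lemma~\ref{lem:model}, both
$A$ and $b$ lie in $(0,1)$.

\paragraph{Evaluating the model}
The generalization error is $R=\E[-\log\Pt(Y\mid\bl)]$, averaged over
$\mathcal{N}$, $\tau$ and a fresh draw of $(Y,\bl)$. The excess error
$R-H(Y\mid\bl)$ is written $R^e_L$ for labeled data and $R^e_U$ for unlabeled
data. Logarithms are natural. As in the original statements, $o(1/n)$ refers
to $n\to\infty$ with the distribution fixed.

\section{Theoretical Results}

Section~\ref{sec:dec} states the decomposition and Section~\ref{sec:scale}
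bounds its terms. The theorems keep their original numbers. Complete proofs
are in Appendix~\ref{app:proofs}, supported by two elementary lemmas in
Appendix~\ref{app:aux}.

\subsection{Decomposition Framework}\label{sec:dec}

\begin{theorem}\label{thm:dec}
For labeled and for unlabeled data,
\[
R=H(Y\mid\bl)-\E\bigl[\KL(\Pr(\bl)\,\|\,Q)\bigr]
+\underbrace{\sum_{\{i,j\}\in E_\lambda}I(\lambda_i;\lambda_j\mid Y)}_{\BI}
+\underbrace{\sum_{i=1}^m
\E\bigl[\KL(\mathrm{Pr}_{\lambda_i\mid Y}\,\|\,\Pt_{\lambda_i\mid Y})\bigr]}_{\Err}.
\]
\end{theorem}

In order, the terms are the irreducible error, the observable sampling noise,
the inference bias $\BI$ and the parameter estimation error $\Err$. The
sampling noise is subtracted, so
\begin{equation}\label{eq:reduce}
R-H(Y\mid\bl)\le\BI+\Err .
\end{equation}
If $Q$ has a zero with positive probability, as the unsmoothed empirical
distribution does, then both sides of Theorem~\ref{thm:dec} equal $-\infty$.
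We make no use of this degeneracy. All of our bounds are proved for $\Err$,
which is finite and does not involve $Q$.

\subsection{Scaling of the Generalization Error}\label{sec:scale}

With labels, the estimation error vanishes as the sample grows.

\begin{theorem}\label{thm:lab}
With $n$ labeled samples, $R^e_L\le \dfrac{m}{2n}+\BI+o(1/n)$.
\end{theorem}

Without labels, a term of order $d/m$ remains.

\begin{theorem}\label{thm:unl}
With $n$ unlabeled samples and either rule,
\[
R^e_U\le\eps\Bigl(\frac{c_1d}{m}+\frac{c_2}{\sqrt n}+\frac{c_3d}{mn}\Bigr)
+\frac{c_4m}{n}+\BI+o(1/n),
\]
where, with $S=3(1-b^2)(1+2b^2)/b^6$,
\begin{align*}
c_1&=\frac{2}{b^2a_{\min}^2}\Bigl(1+\frac{1}{(1-A^2)b^2a_{\min}^2}\Bigr),&
c_2&=\frac{\sqrt S}{(1-\amax^2)b^2a_{\min}^2},\\
c_3&=\frac{S}{(1-\amax^2)^2b^2a_{\min}^2},&
c_4&=\frac{S}{8(1-\amax^2)}.
\end{align*}
\end{theorem}

We obtain Theorem~\ref{thm:unl} by choosing $B$ in the following
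finite-sample bound, which is what \eqref{eq:key} gives directly.

\begin{proposition}\label{prop:main}
Fix $B\in(A,1)$ and put $\eta=\min\{1-b,(B-A)/2\}$. Let $\kappa=1/2$ if
$\max_ia_i\le B$, and $\kappa=1$ otherwise. For either rule and all
$n\ge1/(1-\max_ia_i)$,
\begin{equation}\label{eq:main}
\Err\le\frac{9\kappa}{2b^4(1-B^2)}
\Bigl(\frac{d\eps^2}{m-1}+\frac{m(1-b^2)}{2n}\Bigr)
+m^3\log(2n)\,e^{-nb^2\eta^2/2}.
\end{equation}
\end{proposition}

The persistent term in \eqref{eq:main} is quadratic in $\eps$. There is no
term of order $n^{-1/2}$: dependence and sampling noise meet inside
$\hM_{uv}-a_ua_v$, where the noise has mean zero, so their cross term vanishes
in expectation.

\subsection{Correcting the Statement}\label{sec:fix}

Our statements differ from the printed ones in three respects. The first two
are necessary, as Appendix~\ref{app:nec} shows, and the third only strengthens
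the result.
\begin{itemize}
\item \emph{Truncation.} The original analysis clips estimates at $1$ (in its
Lemma~4), which leaves the loss infinite with positive probability. We clip at
$1-1/n$. Since every $a_i$ and every $t_i^{(j,k)}$ is below $1$, this affects
the estimates only with probability exponentially small in $n$.
\item \emph{The constant $c_1$.} The printed $c_1$ has $\amax$ in place of
$A$. For the mean rule these are equal, so all four constants are as printed.
For the random rule the printed $c_1$ is too small in general, and we replace
the average over triplets by their maximum in this one place.
\item \emph{The constant $b$.} The original $b_{\min}$ is a minimum over the
true and the empirical agreement rates, so it is random and is implicitly
taken to be positive. Our $b$ is deterministic and at least as large, and each
of $c_1,\dots,c_4$ decreases in $b$.
\end{itemize}

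\section{Conclusion}

The cost of learning accuracies from unlabeled data is controlled by one
quantity, the off-diagonal squared distance between $\hM$ and $aa^\top$. Its
expectation splits exactly into a part due to dependencies and a part due to
sampling. This yields the bound of \citet{chen2021} by a short argument, with
an explicit remainder and a sharper dependence on $\eps$.

\begin{thebibliography}{99}\small

\bibitem[Balasubramanian et~al.(2026)]{bala2026}
Balasubramanian, K., Podkopaev, A., and Kasiviswanathan, S.~P. (2026).
Dependence-aware label aggregation for LLM-as-a-judge via Ising models.
arXiv:2601.22336.

\bibitem[Bonald and Combes(2017)]{bonald2017}
Bonald, T. and Combes, R. (2017).
A minimax optimal algorithm for crowdsourcing.
In \emph{NIPS}. arXiv:1606.00226.

\bibitem[Chen et~al.(2021)]{chen2021}
Chen, M.~F., Cohen-Wang, B., Mussmann, S., Sala, F., and R\'e, C. (2021).
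Comparing the value of labeled and unlabeled data in method-of-moments latent
variable estimation.
In \emph{AISTATS}, PMLR 130:3286--3294. arXiv:2103.02761.

\bibitem[Chen et~al.(2022)]{chen2022}
Chen, M.~F., Fu, D.~Y., Adila, D., Zhang, M., Sala, F., Fatahalian, K., and
R\'e, C. (2022).
Shoring up the foundations: Fusing model embeddings and weak supervision.
arXiv:2203.13270.

\bibitem[Fu et~al.(2020)]{fu2020}
Fu, D.~Y., Chen, M.~F., Sala, F., Hooper, S.~M., Fatahalian, K., and R\'e, C.
(2020).
Fast and three-rious: Speeding up weak supervision with triplet methods.
In \emph{ICML}. arXiv:2002.11955.

\bibitem[Griffiths(1967)]{griffiths1967}
Griffiths, R.~B. (1967).
Correlations in Ising ferromagnets. I.
\emph{Journal of Mathematical Physics}, 8:478--483.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

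\bibitem[Jaffe et~al.(2016)]{jaffe2016}
Jaffe, A., Fetaya, E., Nadler, B., Jiang, T., and Kluger, Y. (2016).
Unsupervised ensemble learning with dependent classifiers.
In \emph{AISTATS}. arXiv:1510.05830.

\bibitem[Joglekar et~al.(2013)]{joglekar2013}
Joglekar, M., Garcia-Molina, H., and Parameswaran, A. (2013).
Evaluating the crowd with confidence.
In \emph{KDD}, pages 686--694.

\bibitem[Parisi et~al.(2014)]{parisi2014}
Parisi, F., Strino, F., Nadler, B., and Kluger, Y. (2014).
Ranking and combining multiple predictors without labeled data.
\emph{PNAS}, 111(4):1253--1258. arXiv:1303.3257.

\bibitem[R\"uhling~Cachay et~al.(2021)]{cachay2021}
R\"uhling Cachay, S., Boecking, B., and Dubrawski, A. (2021).
Dependency structure misspecification in multi-source weak supervision models.
arXiv:2106.10302.

\bibitem[Zhao et~al.(2026)]{zhao2026}
Zhao, J., Shin, C., Huang, T.-H., Namburi, S.~S.~S., and Sala, F. (2026).
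CARE: Confounder-aware aggregation for reliable LLM evaluation.
arXiv:2603.00039.

\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Glossary}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$m,\ d,\ n$ & Numbers of sources, edges and samples.\\
$a_i,\ \ta_i$ & True and estimated accuracy of source $i$.\\
$M_{ij},\ \hM_{ij},\ b$ & True and empirical agreement rates, and the smallest true rate.\\
$\eps_{ij},\ \eps$ & The difference $M_{ij}-a_ia_j$, and its maximum.\\
$t_i^{(j,k)},\ A$ & Limit of a triplet estimate, and the largest limit of any $\ta_i$.\\
$\BI,\ \Err$ & Inference bias and parameter estimation error.\\
$K(a,s)$ & KL divergence between the laws on $\{\pm1\}$ with means $a$ and $s$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Additional Theoretical Results}\label{app:nec}

The two examples below justify the corrections in Section~\ref{sec:fix}. The
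proofs of the theorems do not depend on them.

\paragraph{Truncation below $1$ is needed}
With positive probability, every vote and label in the dataset is $+1$. If
estimates are clipped only at $1$, then all $\ta_i=1$ on this event. The test
point $\bl=(1,\dots,1)$, $Y=-1$ then has infinite loss, and $\Err=\infty$.

\paragraph{The random rule needs a larger $c_1$}
Take $m=4$, the single edge $\{1,2\}$, and
$\tanh\theta_1=\tanh\theta_3=\tanh\theta_4=\tanh\theta_{12}=1/2$. Let
$\theta_2\downarrow0$. By \eqref{eq:pair} below,
\[
(a_1,a_2,a_3,a_4)\to(\tfrac12,\tfrac14,\tfrac12,\tfrac12),\qquad
M_{12}\to\tfrac12,\qquad b\to\tfrac18 .
\]
Hence $t_1^{(2,3)},t_1^{(2,4)}\to1$ and $t_1^{(3,4)}\to1/2$, while all other
triplet values have limits at most $1/2$. So $\amax\to5/6$, and the printed
$c_1$ stays bounded. For each fixed $\theta_2>0$, however, Fatou's lemma and
\eqref{eq:err} give
\[
\liminf_{n\to\infty}\Err\ge\tfrac13K\bigl(a_1,t_1^{(2,3)}\bigr),
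\]
and the right side tends to infinity as $\theta_2\downarrow0$. For small
$\theta_2$ the printed bound on $\Err$ therefore fails. So does the bound on
$R^e_U$ whenever the sampling noise term tends to zero, for example when
$Q=\Pr(\bl)$. The gap is in Lemma~6 of \citet{chen2021}, which asserts
$\E(\ta_i-\bar a_i)^2=\mathcal{O}(1/n)$. Under the random rule this quantity
converges to the variance of $t_i^{(j,k)}$ over pairs, which can be positive.

\section{Proofs}\label{app:proofs}

For $a,s\in(-1,1)$ define
\[
K(a,s)=\frac{1+a}{2}\log\frac{1+a}{1+s}+\frac{1-a}{2}\log\frac{1-a}{1-s}.
\]
Lemma~\ref{lem:model}(a) gives $\Pr(\lambda_i\mid Y)=(1+a_i\lambda_iY)/2$, and
truncation gives $\Pt(\lambda_i\mid Y)\ge1/(2n)$. Therefore
\begin{equation}\label{eq:err}
\Err=\sum_i\E\,K(a_i,\ta_i),\qquad 0\le K(a_i,\ta_i)\le\log(2n).
\end{equation}
We use the inequality of \citet{hoeffding1963} in the following form: the mean
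of $n$ i.i.d.\ $\{\pm1\}$-valued variables differs from its expectation by
more than $\delta$ with probability at most $2e^{-n\delta^2/2}$.

\subsection{Proof of Theorem~\ref{thm:dec}}

By \eqref{eq:inf} and Bayes' rule,
\[
-\log\Pt(Y\mid\bl)=-\log\Pr(Y\mid\bl)-\log\frac{\Pr(\bl)}{Q(\bl)}
+\log\frac{\Pr(\bl\mid Y)}{\prod_i\Pr(\lambda_i\mid Y)}
+\sum_i\log\frac{\Pr(\lambda_i\mid Y)}{\Pt(\lambda_i\mid Y)} .
\]
By Lemma~\ref{lem:model}(a), the third term is the sum over edges of
$\log\frac{\Pr(\lambda_i,\lambda_j\mid Y)}{\Pr(\lambda_i\mid Y)\Pr(\lambda_j\mid Y)}$.
The second term, with its sign, is bounded above, and the others are bounded.
Taking expectations term by term gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lab}}

Let $s_i$ be the sample mean of $\lambda_iY$, so that
$\E(s_i-a_i)^2=(1-a_i^2)/n$. Put $\delta=n^{-1/4}$ and take $n$ so large that
$a_i+\delta\le1-1/n$. When $|s_i-a_i|\le\delta$, we have $\ta_i=s_i$, and
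Lemma~\ref{lem:kl} applies with $B=a_i+\delta$. Otherwise we use
\eqref{eq:err}. Thus
\[
\E\,K(a_i,\ta_i)\le\frac{1-a_i^2}{2n\,(1-(a_i+\delta)^2)}
+2e^{-\sqrt n/2}\log(2n)=\frac1{2n}+o(1/n).
\]
Sum over $i$ and apply \eqref{eq:reduce}. \qed

\subsection{Proof of Proposition~\ref{prop:main}}

Let $G$ be the event that $|\hM_{uv}/M_{uv}-1|\le\eta$ for all $u<v$. By
Hoeffding's inequality, $\Pr(G^c)\le m^2e^{-nb^2\eta^2/2}$. So by
\eqref{eq:err}, the contribution of $G^c$ to $\Err$ is at most the last term
of \eqref{eq:main}. On $G$ we have $\hM_{uv}\ge(1-\eta)b\ge b^2$ and
\[
\frac{\ta_i^{(j,k)}}{t_i^{(j,k)}}\le\frac{1+\eta}{\sqrt{1-\eta}}
\le\frac1{1-2\eta}\le\frac BA .
\]
Hence $0\le\ta_i\le B$ under either rule, and Lemma~\ref{lem:kl} gives
\begin{equation}\label{eq:quad}
K(a_i,\ta_i)\le\frac{\kappa}{1-B^2}\,(\ta_i-a_i)^2\qquad\text{on }G.
\end{equation}

We next prove \eqref{eq:key} on $G$. Put $D_{uv}=\hM_{uv}-a_ua_v$ and
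$\varphi(x)=\min\{e^{x/2},1-1/n\}$. Since $a_i\le1-1/n$,
\begin{align*}
\ta_i^{(j,k)}&=\varphi\bigl(\log\hM_{ij}+\log\hM_{ik}-\log\hM_{jk}\bigr),\\
a_i&=\varphi\bigl(\log(a_ia_j)+\log(a_ia_k)-\log(a_ja_k)\bigr).
\end{align*}
The function $\varphi$ is $\frac12$-Lipschitz. The logarithm is
$b^{-2}$-Lipschitz on $[b^2,\infty)$, and this interval contains all six
arguments because $a_u\ge b$ by Lemma~\ref{lem:model}(b). Therefore
\[
\bigl(\ta_i^{(j,k)}-a_i\bigr)^2
\le\frac{(|D_{ij}|+|D_{ik}|+|D_{jk}|)^2}{4b^4}
\le\frac{3}{4b^4}\bigl(D_{ij}^2+D_{ik}^2+D_{jk}^2\bigr).
\]
Average over $\{j,k\}$ and sum over $i$. The left side becomes at least
$\sum_i\E_\tau(\ta_i-a_i)^2$, with equality for the random rule and by
convexity for the mean rule. On the right, a pair $\{u,v\}$ lies in $m-2$
triples, and each triple occurs once for each of its three members. So
$D_{uv}^2$ receives total weight $3(m-2)/\binom{m-1}{2}=6/(m-1)$. This proves
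\eqref{eq:key}.

Finally, $D_{uv}$ has mean $\eps_{uv}$ and variance $(1-M_{uv}^2)/n$. By
Lemma~\ref{lem:model}, $\eps_{uv}$ lies in $(0,\eps]$ on the $d$ edges and is
zero elsewhere. Hence
\[
\E\Bigl[\mathbf{1}_G\sum_{u<v}D_{uv}^2\Bigr]\le\sum_{u<v}\E D_{uv}^2
\le d\eps^2+\binom m2\frac{1-b^2}{n}.
\]
Combining this with \eqref{eq:quad} and \eqref{eq:key} gives \eqref{eq:main}.
\qed

\subsection{Proof of Theorem~\ref{thm:unl}}

By \eqref{eq:reduce}, it remains to choose $B$ in \eqref{eq:main}. The last
term there is $o(1/n)$ for every fixed $B$.

If $d=0$, then $t_i^{(j,k)}=a_i$ for every triplet, so $A=\amax=\max_ia_i$ and
$\kappa=1/2$. Define $B$ by $1-B^2=\frac{3b^2}{1+2b^2}(1-A^2)$. Then $B>A$
because $b<1$, and \eqref{eq:main} reads $\Err\le c_4m/n+o(1/n)$.

If $d\ge1$, define $B$ by $1-B^2=(1-A^2)/2$. We have $\kappa\le1$,
$m-1\ge2m/3$ and $\eps a_{\min}^4\le(1-a_{\min}^2)a_{\min}^4\le4/27$. So the
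term of \eqref{eq:main} that does not depend on $n$ is at most
\[
\frac{27\,d\eps^2}{2b^4(1-A^2)\,m}
\le\frac{2}{(1-A^2)b^4a_{\min}^4}\cdot\frac{d\eps}{m}
\le\frac{c_1d\eps}{m}.
\]
The other terms are $\mathcal{O}(1/n)$. Since $\eps>0$, their sum is at most
$c_2\eps/\sqrt n$ for all large $n$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

Both lemmas are standard in substance, and we prove them for completeness. The
correlation inequalities in the first are strict, two-source cases of those of
\citet{griffiths1967}. The second contains the usual comparison of the KL and
$\chi^2$ divergences.

\begin{lemma}[Structure of the model]\label{lem:model}
Under \eqref{eq:ising}:
\begin{enumerate}
\item[(a)] $\Pr(\lambda_i\mid Y)=(1+a_i\lambda_iY)/2$, the law
$\Pr(\bl\mid Y)$ factors over the edges and the unmatched sources, and
$\eps_{ij}=0$ off the edges.
\item[(b)] $\eps_{ij}>0$ on the edges, $0<b\le a_i<1$ for all $i$, and every
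$t_i^{(j,k)}<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the variables $\xi_i=\lambda_iY$, the exponent in \eqref{eq:ising} is
$\theta_YY+\sum_i\theta_i\xi_i+\sum_{E_\lambda}\theta_{ij}\xi_i\xi_j$. So $Y$,
the pairs $(\xi_i,\xi_j)$ on the edges, and the remaining $\xi_k$ are mutually
independent. Since $a_i=\E\xi_i$ and $M_{ij}=\E\xi_i\xi_j$, part (a) follows.

An unmatched source has $a_k=\tanh\theta_k>0$. On an edge, let
$p,q,r\in(0,1)$ be the hyperbolic tangents of
$\theta_i,\theta_j,\theta_{ij}$. The law of $(\xi_i,\xi_j)$ is proportional to
$(1+p\xi_i)(1+q\xi_j)(1+r\xi_i\xi_j)$, so
\begin{equation}\label{eq:pair}
(a_i,\,a_j,\,M_{ij})=\frac{(p+qr,\;q+pr,\;r+pq)}{1+pqr},\qquad
M_{ij}-a_ia_j=\frac{r(1-p^2)(1-q^2)}{(1+pqr)^2}>0 .
\end{equation}
Exchanging $q$ and $r$ also gives $a_j>a_iM_{ij}$. Thus $b>0$, and $a_i<1$
because the model has full support. As $m\ge3$, each $i$ has a non-neighbor
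$k$, and then $b\le M_{ik}=a_ia_k\le a_i$. Finally, $(t_i^{(j,k)})^2$ equals
$a_i^2$ if the triple contains no edge, $a_i^2a_ja_k/M_{jk}$ if it contains
the edge $\{j,k\}$, and $a_iM_{ij}/a_j$ if it contains the edge $\{i,j\}$
(likewise for $\{i,k\}$). Each of these is less than $1$.
\end{proof}

\begin{lemma}[Quadratic bound on the divergence]\label{lem:kl}
If $|a|<1$ and $|s|\le B<1$, then $K(a,s)\le(s-a)^2/(1-B^2)$. If also
$|a|\le B$, then $K(a,s)$ is at most half of this.
\end{lemma}

\begin{proof}
Applying $\log x\le x-1$ to both logarithms gives
$K(a,s)\le(s-a)^2/(1-s^2)$. The second claim follows from
$K(a,s)=\int_a^s\frac{u-a}{1-u^2}\,du$, since $1-u^2\ge1-B^2$ between $a$ and
$s$.
\end{proof}

\end{document}
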